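# When Does a Larger Latin Hypercube Sample Reduce Bias in Stochastic Programming?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the bias of optimality gap estimators depends on the sample size under Latin Hypercube Sampling (LHS). Under random or antithetic sampling, a larger sample never has a larger bias. Under LHS with $d$ random parameters, we show that size $N$ is at least as good as size $n$, $2\le n<N$, on every problem if and only if $n$ divides $N$ and $d\le2$. For $N=kn$, we give an exact formula for the worst-case ratio of the two biases on problems with a flat objective. The same quantity bounds the increase in bias on all other problems. For $d\ge3$, the ratio tends to one as $n\to\infty$ if and only if $k$ reaches a threshold. The threshold equals $7, 19, 53, 146$ for $d=3,4,5,6$ and is asymptotic to $e^{d-1}$. For $k=2$ and large $d$, the limiting ratio is asymptotic to $d/(4\ln d)$. Hence, with LHS, the single-replication gap estimator can be far more biased than the averaged two-replication estimator that uses the same number of observations.

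## 1 Introduction

Our starting point is the stochastic program
$$
z^*=\min_{x\in X}\mathbb E\big[f(x,\tilde\xi)\big],\tag{SP}
$$
where $\tilde\xi$ has $d$ independent components. The Sample Average Approximation (SAA) replaces the expectation by an average over $n$ observations. Its optimal value $z_n^*$ is optimistic, and the bias $b_n=z^*-\mathbb E z_n^*\ge0$ passes directly to the usual estimators of the optimality gap.

The standard remedy is a larger sample. With independent and identically distributed (IID) observations, $b_n$ is nonincreasing in $n$ for every problem. A sequential procedure can therefore raise its sample size by any amount without raising the bias.

Park, Stockbridge and Bayraksan (2021) extend such procedures to Antithetic Variates (AV) and Latin Hypercube Sampling (LHS). Their study compares LHS samples of different sizes in two places. First, their LHS procedure draws an entirely new sample whenever the sample size grows. Second, they assess solutions with either one sample of size $2n$ or two samples of size $n$, and they observe that the latter tends to be more conservative.

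For IID and AV, monotonicity of the bias settles both comparisons. For LHS the usual proof fails, because a subset of an LHS sample is not an LHS sample. We therefore ask: *does a larger LHS sample have a smaller bias, and if not, how much larger must it be?*

### 1.1 Related Literature

Monotonicity under IID is due to Norkin et al. (1998) and Mak et al. (1999). For LHS, introduced by McKay et al. (1979), earlier work compares different sampling methods at a common sample size. Linderoth et al. (2006), Freimer et al. (2012) and Park et al. (2021) report smaller biases with LHS than with IID. Goldstein et al. (2011) compare coarse and fine stratifications in the convex order, again at a fixed sample size. Qian (2012) constructs LHS designs that split into smaller ones, and Chen et al. (2014) apply them to SAA. We are not aware of a comparison of two ordinary LHS sample sizes that holds across problems.

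Our analysis leads to hypergraph matchings. Füredi et al. (1993) bound the gap between fractional and integer matchings for nonnegative weights. Here we need perfect matchings and weights of both signs. Cooper et al. (1996) find the threshold for perfect matchings in random regular hypergraphs. Our threshold is given by the same inequality, and Section 4.5 adapts their moment calculation to the partite model. Other borrowed ideas are credited where they are used.

### 1.2 Contributions

The paper first determines exactly when the LHS bias is monotone, and computes the worst-case bias ratio at all finite sample sizes (Theorems 1 and 2).

It then shows that, for large $n$, the ratio is governed by the largest partial Latin hypercube of order $n$ contained in the larger sample (Theorem 3). This gives the sharp threshold for the growth factor. It also gives the limiting worst-case ratio between the one- and two-replication estimators for every $d\ge8$ (Theorem 4).

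The lower bounds hold within two-stage stochastic linear programs with monotone recourse. Bias increases can also recur at arbitrarily large sample sizes for a single fixed problem.

### 1.3 Organization

Section 2 recalls the estimators, and Section 3 defines the problem class and the worst-case ratio. Section 4 contains the main results and their proofs. Section 5 gives examples and recommendations, and Section 6 concludes.

## 2 Background on Bias with IID and AV

Write $f_x=f(x,\cdot)$. Let $P$ be the law of $\tilde\xi$, and let $P_n$ be the empirical measure of a sample whose observations each have law $P$. The optimality gap of $x$ is $\mathcal G_x=Pf_x-z^*$.

The Single Replication Procedure (SRP) estimates the gap by $\mathtt{GAP}^S_n(x)=P_nf_x-z_n^*$. The Averaged Two-Replication Procedure (A2RP) averages two independent SRP estimators of half the size (Bayraksan and Morton, 2006). Thus
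$$
\mathbb E\,\mathtt{GAP}^S_{2n}(x)=\mathcal G_x+b_{2n},\qquad \mathbb E\,\mathtt{GAP}^A_{2n}(x)=\mathcal G_x+b_n .
$$
Under IID, $b_{n+1}\le b_n$. Applying this to antithetic pairs gives $b_{n+2}\le b_n$ under AV. With either method, SRP is never more biased than A2RP.

## 3 Bias with LHS

### 3.1 Problem Class and Assumptions

A *problem* consists of a nonempty compact set $X$ in a Euclidean space and a bounded measurable function $f$ that is continuous in $x$. As in Park et al. (2021), observations are generated by the inverse transform. We may therefore take $P$ to be uniform on $[0,1)^d$.

Write $[n]=\{1,\dots,n\}$. An LHS sample of size $n$ has points $\xi^i_j=(\omega_j(i)-u_{ij})/n$, for $i\in[n]$ and $j\in[d]$. The $\omega_j$ are uniform permutations of $[n]$, the $u_{ij}$ are uniform on $(0,1]$, and all are independent. From now on, $P_n$ and $b_n(f)$ refer to LHS.

### 3.2 The Worst-Case Ratio

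For every problem,
$$
b_n(f)=\mathbb E\max_{x}\big\{(P-P_n)f_x-\mathcal G_x\big\}\ \le\ \bar b_n(f):=\mathbb E\max_x\,(P-P_n)f_x .\tag{1}
$$
Call a problem *flat* if $Pf_x$ is constant in $x$. Flat problems give equality in (1). So $\bar b_n(f)$ is the largest bias obtainable by changing the deterministic first-stage cost of $f$. Define
$$
\rho_d(N,n)=\inf\{\rho\ge0:\ b_N(f)\le\rho\, b_n(f)\text{ for all flat problems}\},
$$
with $\inf\emptyset=\infty$. Theorem 2 shows that no finite ratio holds for all problems when $d\ge3$. Theorem 1 shows that $\rho_d$ nevertheless controls the bias of every problem.

## 4 Theoretical Analysis

### 4.1 Preliminaries

We view both samples on the grid of the smaller one. The cube splits into *cells* $c\in[n]^d$. The *stratum* $(j,v)$ is the set of cells with $c_j=v$. Two cells *conflict* if they share a stratum. A *matching* is a set of pairwise nonconflicting cells, and an *assignment* is a matching of size $n$. We identify sets of cells with their indicator arrays. An LHS sample of size $n$ is then a uniformly random assignment with an independent uniform point in each of its cells.

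Let $\mathcal Q$ be the set of nonnegative arrays that sum to one on every stratum. Let $\Pi\subseteq\mathcal Q$ be the convex hull of the assignments. The constant array $U\equiv n^{1-d}$ is the average of all assignments. For $A\in\mathcal Q$, put
$$
\gamma(A)=\inf\{t\ge1:\ U+(A-U)/t\in\Pi\}.
$$
The infimum is attained when it is finite.

For an LHS sample of size $N=kn$, let $A_N(c)$ be the number of its points in cell $c$, divided by $k$. Each stratum contains $k$ points, so $A_N\in\mathcal Q$.

### 4.2 Exact Results for Finite Sample Sizes

**Theorem 1.** *Let $N=kn$ with $k$ a positive integer. Then*

*(i) $\rho_d(N,n)=\mathbb E\,\gamma(A_N)$;*

*(ii) if this value is finite, every problem satisfies*
$$
b_N(f)\le b_n(f)+\big(\rho_d(N,n)-1\big)\,\bar b_n(f).
$$

*Proof.* Step 1 proves (ii) with $\mathbb E\gamma(A_N)$ in place of $\rho_d(N,n)$. Applied to flat problems, this gives the upper bound in (i). Step 2 proves the lower bound.

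**Step 1.** We use a conditional-mean coupling, in the spirit of Hoeffding (1963). Suppose $\mathbb E\gamma(A_N)<\infty$. Let $\xi$ be the sample of size $N$, and set
$$
A=A_N,\qquad t=\gamma(A),\qquad B=A/t+(1-1/t)U\in\Pi .
$$
Draw an assignment $\pi$ with mean $B$, from a law that depends only on $A$. For each $c\in\pi$, with probability $A_c/(tB_c)$, select one of the points of $\xi$ in $c$ uniformly. Otherwise draw a fresh uniform point in $c$. Call the resulting $n$ points $\eta$.

Each point of $\xi$ is selected with probability $1/(kt)$. Each cell receives a fresh point with probability $(1-1/t)n^{1-d}$. Hence the empirical measures satisfy
$$
\mathbb E[P_\eta\mid\xi]-P=(P_\xi-P)/t.\tag{2}
$$

Condition on the cells of the $N$ points. The position of each coordinate within its stratum is uniform, and positions belonging to different strata are independent. The sample $\eta$ uses each stratum once. Given also $\pi$, its points are therefore independent and uniform in their cells.

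Now let $\sigma$ permute the $n$ strata of each coordinate by translations, uniformly and independently of everything else. Then $\sigma\xi$ is an LHS sample of size $N$. Moreover, $\sigma\eta$ is an LHS sample of size $n$ that is *independent of $t$*. Since $\sigma$ preserves $P$, (2) and Jensen's inequality give
$$
\begin{aligned}
b_N(f)&\le\mathbb E\max_x\big\{t(P-P_{\sigma\eta})f_x-\mathcal G_x\big\}\\
&\le b_n(f)+\mathbb E\Big[(t-1)\max_x(P-P_{\sigma\eta})f_x\Big]=b_n(f)+(\mathbb Et-1)\,\bar b_n(f).
\end{aligned}
$$

**Step 2.** Divide the cube into $(2N)^d$ equal boxes. The *pattern* $S$ of a sample of size $N$ is the union of the $N$ boxes it occupies. The pattern determines $A_N$, which we then denote by $A^S$. For each possible pattern, fix a number $0<t_S<\gamma(A^S)$. We construct a function $g_S$, constant on boxes, such that
$$
Pg_S=0,\qquad P_ng_S\le1\ \text{always},\qquad P_Ng_S>t_S\ \text{when the pattern is }S.
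$$

If $t_S<1$, take $g_S=(\mathbf 1_S-P(S))/(1-P(S))$. If $t_S\ge1$, then $(A^S-U)/t_S$ lies outside the compact convex set $\Pi-U$, which contains $0$. By separation, there is an array $w$ with $\langle w,B-U\rangle\le1$ for all $B\in\Pi$ and $\langle w,A^S-U\rangle>t_S$. Take $g_S=nw_c-\langle w,U\rangle$ on cell $c$.

Let the decisions be the patterns, with $f_S=-g_S$. This problem is flat, $b_n(f)\le1$, and $b_N(f)\ge\mathbb E\,t_S$. Letting each $t_S$ increase to $\gamma(A^S)$ completes the proof. ∎

**Theorem 2.** *Let $N>n\ge2$. If $n$ divides $N$ and $d\le2$, then $b_N(f)\le b_n(f)$ for every problem. In every other case, some problem with two decisions has $b_n(f)=0<b_N(f)$.*

*Proof.* For $d\le2$ we have $\Pi=\mathcal Q$; for $d=2$ this is the Birkhoff–von Neumann theorem. So $\gamma\equiv1$, and Theorem 1 gives the first claim.

For the second claim, take $X=\{0,1\}$ and $f(x,\xi)=x\,(1/n-\mathbf 1_E(\xi))$. It suffices to find a set $E$ such that $P_n(E)\le1/n$ always, while $P_N(E)>1/n$ with positive probability.

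If $n$ does not divide $N$, let $E$ be a stratum. Then $P_n(E)=1/n$, while $P_N(E)$ has mean $1/n$ and never equals $1/n$. This problem is flat, so we also obtain $\rho_d(N,n)=\infty$.

If $N=kn$ and $d\ge3$, let $E$ consist of the cells whose first three indices are $111$, $122$, $212$ or $221$ (the Pasch configuration). Any two of these cells conflict, so $P_n(E)\le1/n$. With positive probability, the first three indices of the larger sample consist of these four triples, $k-2$ further copies each of $111$ and $222$, and $k$ copies of $vvv$ for each $v\ge3$. In that event $P_N(E)=(k+2)/(kn)$. ∎

### 4.3 From Matchings to Assignments

We now develop upper bounds on $\gamma$. For the rest of Section 4, $d\ge3$ and $k\ge2$ are fixed and $n\to\infty$. Arrays and matchings depend on $n$. The next three lemmas hold for every such sequence, and also along subsequences.

**Lemma 1.** *Suppose $A\in\mathcal Q$ and $B\in\Pi$ satisfy $\sum_{c\in s}(A_c-B_c)^+\le\epsilon$ for every stratum $s$, where $\epsilon=o(1)$. Then some $B'\in\Pi$ satisfies $B'\le A+o(1)U$ entrywise.*

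*Proof.* Draw an assignment $\pi$ with mean $B$, and mark each $c\in\pi$ with probability $(B_c-A_c)^+/B_c$. Because $A$ and $B$ have equal stratum sums, a given stratum contains a marked cell with probability at most $\epsilon$.

Let $r=\lceil n\max\{\epsilon^{1/d},n^{-1/2}\}\rceil$. Let $R$ be the union of the marked cells and an independently chosen uniform $r$-subset of $\pi$. Order $R$ at random as $c^1,\dots,c^m$. Replace these cells by $(c_1^{i+1},\dots,c_d^{i+d})$, $i\in[m]$, with superscripts taken modulo $m$. The result is an assignment; let $B'$ be its mean.

A cell $c$ belongs to $\pi\setminus R$ with probability at most $A_c$. It can be a replacement cell only if its $d$ strata meet $d$ distinct cells of $R$. This has probability at most $d\epsilon+(r/n)^d$. Given such an $R$, those cells are cyclically consecutive in the required order with probability $1/((m-1)\cdots(m-d+1))$. Therefore
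$$
B'_c\le A_c+\frac{d\epsilon+(r/n)^d}{(r-d+1)^{d-1}}\le A_c+O(r/n)\,n^{1-d}.\qquad∎
$$

For an array $g$ and a matching $M$, write $g(M)=\sum_{c\in M}g_c$. Call a random matching *diffuse* if
$$
\Delta(M):=\max_{\|g\|_\infty\le1}\mathbb E\,\big|g(M)-\mathbb Eg(M)\big|=o(n).
$$

**Lemma 2.** *Fix $a\in(0,1)$. Suppose $A\in\mathcal Q$, and suppose a diffuse random matching $M$ satisfies $\mathbb P\{c\in M\}\ge aA_c$ for all $c$. Then some $B\in\Pi$ satisfies $B\le aA+(1-a+o(1))U$.*

*Proof.* Delete cells of $M$ independently so that $\mathbb P\{c\in M\}=aA_c$. This increases $\Delta$ by at most $\sqrt n$. Let $I_{j,v}$ indicate that $M$ misses the stratum $(j,v)$, so that $\mathbb EI_{j,v}=1-a$.

Any signed sum $\sum_v\pm I_{j,v}$ is a constant minus $g(M)$ for some $\|g\|_\infty\le1$. Hence $\sum_v|\mathrm{cov}(G,I_{j,v})|\le\Delta(M)$ for every $[0,1]$-valued random variable $G$. Put $J_c=\prod_jI_{j,c_j}$ and fix a stratum $s$. Start with the factor belonging to $s$, and add the other $d-1$ factors one at a time. This gives
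$$
\sum_{c\in s}\big|\mathbb EJ_c-(1-a)^d\big|\le(d-1)n^{d-2}\Delta(M)=o(n^{d-1}).\tag{3}
$$

Each coordinate has $r=n-|M|$ missed strata. Complete $M$ by a uniformly random assignment on these strata, and let $B^0\in\Pi$ be the mean of the result. Since $M$ is diffuse, there is a number $r_0=(1-a+o(1))n$ with $\mathbb P\{r>r_0\}=o(1)$. A cell with $J_c=1$ is added with probability $r^{1-d}$, so
$$
B^0_c\ge aA_c+r_0^{1-d}\big(\mathbb EJ_c-\mathbb P\{r>r_0\}\big).
$$
By (3), Lemma 1 applies to the arrays $aA+(1-a)U$ and $B^0$. ∎

**Lemma 3.** *(i) $\sup_{A\in\mathcal Q}\gamma(A)\le d+o(1)$. (ii) Under the hypotheses of Lemma 2, $\gamma(A)\le1/a+o(1)$.*

*Proof.* Suppose $B\in\Pi$ satisfies $B\le aA+(1-a+\delta)U$ with $\delta>0$. Then $A'=(aA+(1-a+\delta)U-B)/\delta$ belongs to $\mathcal Q$, and
$$
a(A-U)=(B-U)+\delta(A'-U).\tag{4}
$$

(i) Fix $0<\delta<a<1/d$ and an integer $L$ with $(1-e^{-Ld})/d\ge a$. We use random-order rounding, which is standard for packing problems (e.g., Brubach et al., 2020). Given $A\in\mathcal Q$, draw $Ln$ independent cells with law $A/n$. Let $M$ consist of the draws that conflict with no earlier draw. For $n\ge d$,
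$$
\mathbb P\{c\in M\}\ge\sum_{i=1}^{Ln}\frac{A_c}{n}\Big(1-\frac dn\Big)^{i-1}\ge aA_c .
$$
A draw is kept exactly when it is the first in each of its strata. Changing one draw therefore changes $g(M)$ by at most $2d+2$ when $\|g\|_\infty\le1$. By the Efron–Stein inequality, $M$ is diffuse.

Lemma 2 thus applies to every sequence of arrays. So, for all large $n$, *every* $A\in\mathcal Q$ has a representation (4). Apply the same representation to $A'$ and iterate. This gives $A-U=\sum_{i\ge0}a^{-1}(\delta/a)^i(B^i-U)$ with all $B^i\in\Pi$. Hence $\gamma(A)\le1/(a-\delta)$, which can be made arbitrarily close to $d$.

(ii) Lemma 2 gives (4) with $\delta=o(1)$. Thus $\gamma(A)\le(1+\delta\gamma(A'))/a$, and part (i) bounds $\gamma(A')$. ∎

### 4.4 The Worst-Case Ratio for Large Sample Sizes

Let $\omega=(\omega_1,\dots,\omega_d)$ be the permutations of the sample of size $N=kn$. Its *conflict graph* joins two points if they share one of the strata of Section 4.1. All degrees are at most $d(k-1)$.

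Call a set of points *Latin* if it is independent in this graph; the cells of such a set form a matching. Let $\nu$ be the largest size of a Latin set. Then $n/d\le\nu\le n$. Exchanging two values of one permutation changes $\nu$ by at most two, so Azuma's inequality gives
$$
\mathbb P\{|\nu-\mathbb E\nu|\ge y\}\le2\exp\big(-y^2/(8dN)\big).\tag{5}
$$

To apply Lemma 3, we need a diffuse random Latin set that covers *every* point with nearly equal probability. Lemma 5 below achieves this for most points. Lemma 4, a sparsity argument of the kind used by Shamir and Spencer (1987), handles the others. Put $\kappa=\max\{k,3\}$.

**Lemma 4.** *There is $\delta>0$ such that, with probability $1-o(1)$, every set of at most $\delta n$ points can be partitioned into $\kappa$ Latin sets.*

*Proof.* Let $S$ be a minimal set with no such partition, and let $m=|S|$. Each point of $S$ conflicts with at least $\kappa$ others in $S$. Let $m_s$ be the number of points of $S$ in stratum $s$.

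One stratum supplies at most $k-1<\kappa$ conflicts. So each point lies in at least two strata with $m_s\ge2$. If it lies in exactly two, one of them has $m_s\ge3$. Consequently,
$$
\sum_s(m_s-1)^+=\sum_{i\in S}\sum_{s\ni i}\Big(1-\frac1{m_s}\Big)\ge\frac{7m}6 .
$$

For a fixed set of $m\le n$ points, reveal their $dm$ strata one at a time. The left side counts the repeated strata, and each step is a repeat with conditional probability at most $(k-1)m/(N-m)\le m/n$. The failure probability is thus at most
$$
\sum_{1\le m\le\delta n}\binom Nm2^{dm}\Big(\frac mn\Big)^{7m/6}\le\sum_{1\le m\le\delta n}\Big(ek2^d(m/n)^{1/6}\Big)^m .
$$
If $ek2^d\delta^{1/6}\le1/2$, this tends to zero by dominated convergence. ∎

Let $p=\mathbb E\nu/N$. For fixed $\omega$, define
$$
\Psi(\omega)=\min_M\ \max_{g\in[-1,1]^N}\ \mathbb E_M\Big|\sum_{i=1}^Ng_i\big(\mathbf 1\{i\in M\}-p\big)\Big|,
$$
where the minimum is over all laws of a random Latin set $M$ of $\omega$.

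**Lemma 5.** $\mathbb E\Psi=o(n)$.

*Proof.* Let $M$ be uniform among the largest Latin sets of $\omega$. Put $\zeta_i=\mathbf 1\{i\in M\}-p$ and $\Sigma(\omega)=\mathbb E[\zeta\zeta^\top\mid\omega]$. On matrix-valued functions of $\omega$, use the inner product $\langle\Sigma_1,\Sigma_2\rangle=N^{-2}\,\mathbb E\,\mathrm{tr}(\Sigma_1^\top\Sigma_2)$. Then $\|\Sigma\|\le1$.

For $t\in(0,1)$, perturb $\omega$ as follows. *Retain* each pair $(i,j)$ independently with probability $t$. For each $j$, shuffle uniformly the values $\omega_j(i)$ that are not retained. Call the result $\omega'$, and let $T_t$ be the corresponding Markov operator. Form $M'$ and $\zeta'$ from $\omega'$ with an independent choice.

We show that a strong perturbation decorrelates $M$ and $M'$, and then pass to weak perturbations. The passage uses the spectral interpolation idea from the theory of disorder chaos (Chatterjee, 2014).

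**Step 1: if $t<1/(dk)$, then $\langle\Sigma,T_t\Sigma\rangle\to0$.** This quantity equals $N^{-2}\mathbb E(\zeta\cdot\zeta')^2$. It suffices to show $\mathbb E|\zeta\cdot\zeta'|=o(N)$.

The *retained structure* records the retained pairs and which of them share a stratum. Join $i$ and $i'$ if, for some $j$, the pairs $(i,j)$ and $(i',j)$ are retained and share a stratum. The expected number of paths of length $\ell$ from a given point is at most $(dkt)^\ell$. So the expected number of points in components with more than $L$ points is $O(N/L)$.

Given the retained pairs and their values, $\omega$ and $\omega'$ are IID. The conditional law of the conflict graph depends only on the retained structure. Hence, given that structure, $M$ and $M'$ are IID, and their law is invariant under its automorphisms. We may therefore apply a uniformly random automorphism to $M'$ without changing the law of $\zeta\cdot\zeta'$.

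Fix $L$. The *type* of a point is the isomorphism class of the retained structure on its component, rooted at that point. Let $\theta$ range over the finitely many types with at most $L$ points. Let $O_\theta$ be the set of points of type $\theta$, and write $\zeta(O_\theta)=\sum_{i\in O_\theta}\zeta_i$. The nonempty sets $O_\theta$ are orbits of the automorphism group. Over the random automorphism, their contribution to $\zeta\cdot\zeta'$ therefore has mean
$$
\sum_\theta\zeta(O_\theta)\zeta'(O_\theta)/|O_\theta|.
$$
Its variance is $O(L^2N)$. Indeed, different isomorphism classes of components are permuted independently, and two components in a class of $m$ components have covariance $O(L^2/m)$. Thus
$$
\mathbb E|\zeta\cdot\zeta'|\le\sum_\theta\mathbb E|\zeta(O_\theta)|+O(L\sqrt N)+O(N/L).
$$

Now condition on $(\omega,M)$ instead. Whether $i\in O_\theta$ depends only on the retention decisions within distance $L$ of $i$ in the conflict graph. So $\zeta(O_\theta)$ has conditional variance $O(N)$. The conditional probability that $i\in O_\theta$ has a common value $q_\theta$ for all $i$ whose ball of radius $2L+1$ in the point–stratum incidence graph is a tree. Exploring such a ball takes a bounded number of steps, each of which closes a cycle with probability $O(1/n)$. Hence
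$$
\mathbb E|\zeta(O_\theta)|\le q_\theta\,\mathbb E|\nu-\mathbb E\nu|+O(\sqrt N)=o(N)
$$
by (5). Letting $L\to\infty$ completes this step.

**Step 2: $\|T_t\Sigma\|\to0$ for every $t\in(0,1)$.** In one coordinate, the shuffle has a conjugation-invariant law on the symmetric group. It therefore acts as a scalar on the isotypic component of each partition $\lambda$ of $N$. Let $\mathrm{tab}(\cdot)$ count standard Young tableaux. By the branching rule, the scalar is
$$
e_\lambda(t)=\mathbb E\,\frac{\mathrm{tab}(\lambda/(r))}{\mathrm{tab}(\lambda)},\qquad N-r\sim\mathrm{Bin}(N,t).
$$
The ratio lies in $[0,1]$ and is zero if $r>\lambda_1$.

Let $\mu$ be $\lambda$ without its first row, and let $\ell=|\mu|$. Then $\mathrm{tab}(\lambda/(r))\le\binom{N-r}{\ell}\mathrm{tab}(\mu)$, with equality when $r\ge\ell$. The column lengths of $\mu$ satisfy $\mu'_j\le\ell/j$. So the hook length formula gives $\mathrm{tab}(\lambda)=\binom N\ell\mathrm{tab}(\mu)/h$, where
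$$
1\le h=\prod_{j\le\lambda_1}\Big(1+\frac{\mu'_j}{\lambda_1-j+1}\Big)\le\exp\Big(\frac{2\ell(1+\ln N)}{\lambda_1}\Big).
$$

If $\lambda_1<(1-t)N/2$, then $e_\lambda(t)\le\mathbb P\{r\le\lambda_1\}=o(1)$, and also $t^\ell=o(1)$. Otherwise, the identity $\mathbb E\binom{N-r}\ell=t^\ell\binom N\ell$ gives $e_\lambda(t)\le(t+o(1))^\ell$ uniformly, and $e_\lambda(t)\to t^\ell$ for each fixed $\ell$. Together, these statements show that $\sup_\lambda|e_\lambda(t)-t^\ell|\to0$.

Taking tensor products over the $d$ coordinates, we get $T_t^q-T_{t^q}\to0$ in operator norm for each fixed integer $q$. Choose $q\ge2$ with $t^q<1/(dk)$. Hölder's inequality for the spectral measure and Step 1 yield
$$
\|T_t\Sigma\|^2\le\langle\Sigma,T_t^q\Sigma\rangle^{2/q}\to0 .
$$

**Step 3.** Delete from $M'$ every point that has a nonretained pair. The remaining set is Latin for $\omega$, and on average at most $d(1-t)N$ points are deleted. For every $g\in[-1,1]^N$,
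$$
\mathbb E[(g\cdot\zeta')^2\mid\omega]=g^\top(T_t\Sigma)(\omega)\,g\le N\|(T_t\Sigma)(\omega)\|_F,
$$
where $\|\cdot\|_F$ is the Frobenius norm. Hence $\mathbb E\Psi\le N\|T_t\Sigma\|^{1/2}+d(1-t)N$. Let $n\to\infty$ and then $t\uparrow1$. ∎

**Theorem 3.** *Fix $d\ge3$ and $k\ge2$. Then*
$$
\frac n{\mathbb E\nu}\ \le\ \rho_d(kn,n)\ \le\ \max\Big\{\frac n{\mathbb E\nu},\frac3k\Big\}+o(1).
$$
*In particular, $\rho_d(kn,n)=n/\mathbb E\nu+o(1)$ for every $k\ge3$.*

*Proof.* **Step 1: lower bound.** Suppose $t=\gamma(A_N)$ is finite. A random assignment with mean $A_N/t+(1-1/t)U$ has, on average, at least $n/t$ cells that contain sample points. Taking one point from each such cell gives a Latin set. So $\gamma(A_N)\ge n/\nu$. Theorem 1 and Jensen's inequality give the lower bound.

**Step 2: upper bound.** Passing to a subsequence, assume that $k\min\{p,1/\kappa\}\to a_0\in(0,1]$. The maximum in the theorem then tends to $1/a_0$. Fix $a\in(0,a_0)$ and an integer $L$ with $(1-1/L)^2a_0>a$.

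By Lemmas 4 and 5, there are events of probability $1-o(1)$ on which $\Psi=o(n)$ uniformly and the conclusion of Lemma 4 holds. Take any sequence of configurations $\omega$ in these events, and let $M$ attain $\Psi(\omega)$. We have $\sum_i|\mathbb P\{i\in M\}-p|\le\Psi$. Hence the set
$$
W=\{i:\ \mathbb P\{i\in M\}<(1-1/L)p\}
$$
has size $o(n)$. Let $W_r$ be the set of points within distance $r$ of $W$ in the conflict graph. Degrees are bounded, so $|W_L|=o(n)$.

Partition $W_L$ into $\kappa$ Latin sets, and let $C$ be one of them, chosen uniformly. As in the shifting technique of Baker (1994), we cut at a random distance. Choose $R$ uniformly in $[L]$, with $C,R,M$ independent, and set
$$
M^*=(C\cap W_{R-1})\cup(M\setminus W_R).
$$
No edge joins the two parts, so $M^*$ is Latin.

A given point is at distance exactly $R$ from $W$ with probability at most $1/L$. If it is closer, it is included with probability $1/\kappa$. If it is farther, it lies outside $W$ and is included with probability at least $(1-1/L)p$. So, for large $n$, every point belongs to $M^*$ with probability at least $a/k$.

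The cells of $M^*$ therefore form a matching that contains each cell $c$ with probability at least $aA_N(c)$. This matching is diffuse, since $\Delta\le2\Psi+2|W_L|$. Lemma 3(ii) gives $\gamma(A_N)\le1/a+o(1)$, uniformly on our events. Outside them, Lemma 3(i) gives $\gamma(A_N)\le d+o(1)$. Take expectations and let $a\uparrow a_0$. ∎

### 4.5 The Growth Threshold and SRP versus A2RP

Let $k_d$ be the smallest integer $k\ge2$ such that
$$
\psi(k):=\ln k-(d-1)(k-1)\ln\frac k{k-1}>0 .\tag{6}
$$

For $k=2$ we use three published facts about random graphs.

- For fixed $d\ge3$, the independence number of a uniform $d$-regular graph, divided by its number of vertices, converges in probability to a constant $\alpha_d$ (Bayati et al., 2013).
- As $d\to\infty$, $\alpha_d\sim2\ln d/d$ (Frieze and Łuczak, 1992).
- For fixed $d\ge3$, a union of $d$ independent uniform perfect matchings is simple with probability bounded away from zero. Conditioned on being simple, it is contiguous to the uniform $d$-regular graph (see Wormald, 1999).

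**Theorem 4.** *Fix $d\ge3$ and $k\ge2$, and let $n\to\infty$.*

*(i) If $k\ge k_d$, then $\rho_d(kn,n)\to1$. If $k<k_d$, then $\liminf\rho_d(kn,n)>1$. The threshold satisfies $k_d\sim e^{d-1}$ as $d\to\infty$.*

*(ii) If $d\ge8$, then $\rho_d(2n,n)\to1/(2\alpha_d)$. This limit is asymptotic to $d/(4\ln d)$ as $d\to\infty$.*

*Proof.* **Step 1: the function $\psi$.** For real $k>1$, the function $k\psi'(k)=d-(d-1)k\ln\frac k{k-1}$ is increasing, and $\psi(1+)=0$. So once $\psi$ is positive, it stays positive.

At an integer $k\ge2$, $\psi(k)=0$ would mean $(k-1)^q=k^{q-1}$ with $q=(d-1)(k-1)\ge2$. This is impossible because $k$ and $k-1$ are coprime. Thus $\psi(k)<0$ for $2\le k<k_d$. Also $\psi(2)<0$, so $k_d\ge3$.

The bounds $1-1/k\le(k-1)\ln\frac k{k-1}<1$ give $k_d\le\lceil e^{d-1}\rceil$ and $\ln k_d>(d-1)(1-1/k_d)$. The latter implies $k_d>e^{(d-1)/2}$, and then $\ln k_d>d-1-o(1)$. Hence $k_d\sim e^{d-1}$.

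**Step 2: below the threshold.** The expected number of Latin sets of size $m=\lfloor an\rfloor$ is
$$
\binom Nm\bigg[\binom nmk^m\Big/\binom Nm\bigg]^d=e^{n\varphi(a)+o(n)},
$$
where $H(a)=-a\ln a-(1-a)\ln(1-a)$ and
$$
\varphi(a)=kH(a/k)-d\,\big[kH(a/k)-H(a)-a\ln k\big].\tag{7}
$$
If $\varphi(a)<0$, then $\limsup\mathbb E\nu/n\le a$. For $k<k_d$ we have $\varphi(1)=\psi(k)<0$, so $\varphi(a)<0$ for some $a<1$. Theorem 3 gives $\liminf\rho_d(kn,n)\ge1/a>1$.

**Step 3: at and above the threshold.** Let $k\ge k_d$, and let $Z$ count the Latin sets of size $n$.

Two independent uniform $n$-subsets of $[N]$ overlap in $\ell$ elements with a hypergeometric probability $h_\ell$. Now condition each subset to contain one element from each of $n$ fixed groups of size $k$. The overlap then has the $\mathrm{Bin}(n,1/k)$ probabilities $\beta_\ell$. Bayes' rule, applied in each coordinate, gives
$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\sum_{\ell=0}^nh_\ell\Big(\frac{\beta_\ell}{h_\ell}\Big)^d=\sum_{\ell=0}^ne^{-nD(\ell/n)+o(n)} .
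$$
The second equality is Stirling's formula, with an error uniform in $\ell$, and
$$
D(u)=I(u)-(d-1)(k-1)\,I\Big(\frac{1-u}{k-1}\Big),\qquad I(u)=u\ln(ku)+(1-u)\ln\frac{k(1-u)}{k-1}.
$$
We have $D(1/k)=D'(1/k)=0$, $D(1)=\psi(k)>0$, and
$$
D''(u)=\frac{k-2+u-(d-1)(k-1)u}{u(1-u)(k-2+u)} .
$$
Thus $D$ is convex on some interval $[0,u_1]$ and concave on $[u_1,1]$. If $1/k\ge u_1$, concavity would force $D(1)\le0$. So $1/k<u_1$, and $D\ge0$ on $[0,u_1]$. Concavity then gives $D\ge0$ on $[u_1,1]$ as well.

It follows that $\mathbb P\{\nu=n\}\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-o(n)}$. As in Frieze (1990), comparison with the concentration bound (5) yields $\mathbb E\nu=n-o(n)$. Theorem 3 completes part (i).

**Step 4: the case $k=2$.** Here the conflict graph is a union of $d$ independent uniform perfect matchings on $2n$ vertices. The quoted facts and (5) give $\mathbb E\nu/n\to2\alpha_d$. Moreover, $\varphi(2/3)<1.274-0.174\,d<0$ for $d\ge8$, so $1/(2\alpha_d)\ge3/2$. The two bounds in Theorem 3 therefore have the same limit. ∎

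Combining Theorems 1 and 4, a growth factor $k\ge k_d$ guarantees
$$
b_{kn}(f)\le b_n(f)+o(1)\,\bar b_n(f)
$$
uniformly over all problems, and no integer factor $2\le k<k_d$ does. By Section 2, part (ii) gives the limiting worst-case ratio of the SRP bias to the A2RP bias on flat problems.

## 5 Examples and Further Analysis

### 5.1 Two-Stage Linear Programs

Several favorable properties of LHS hold when $f$ is monotone in each random parameter, including assumption (A2) of Park et al. (2021). This condition does not improve the results above.

The problems constructed in Theorems 1 and 2 have finitely many decisions $i$. They depend on $\xi$ only through a uniform grid point $v\in[L]^d$, for a suitable $L$. Suppose $|f|\le C$, and put $\phi(c)=\sum_j(L-c_j)^2$ for $c\in[L]^d$. For $x$ in the probability simplex, define
$$
h(x,v)=\min_{y\ge0}\Big\{\sum_{i,c}\big(f(i,c)+2C\phi(c)\big)y_{ic}\ :\ \sum_cy_{ic}=x_i\ \ \forall i,\quad\sum_{i,c}c_jy_{ic}\le v_j\ \ \forall j\Big\}.
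$$
This second-stage problem has fixed recourse and a random right-hand side, and $h$ is nonincreasing in each $v_j$.

Expanding $\phi$ around $v$ shows that every feasible $y$ satisfies
$$
\sum_{i,c}\phi(c)y_{ic}\ge\phi(v)+\sum_{i,c}\|c-v\|^2y_{ic}.
$$
So it is optimal to put all mass on $c=v$, and $h(x,v)=\sum_ix_if(i,v)+2C\phi(v)$. The last term does not depend on $x$ and is estimated without bias. Hence $h$ and $f$ have the same bias at every sample size, and $h$ is flat whenever $f$ is.

### 5.2 A Single Problem with Recurring Bias Increases

The worst-case problems above depend on $n$, but they can be merged. Fix $d\ge3$ and $2\le k<k_d$, and let $\rho^*=\limsup n/\mathbb E\nu>1$. We construct one flat problem with $b_{kn}(f)>0$ and $b_{kn}(f)\ge(\rho^*-o(1))\,b_n(f)$ along an infinite sequence of sample sizes.

Let $f^{(n)}$ have as its decisions the patterns $S$ with $\nu\le\mathbb E\nu+n^{2/3}$, and put $f^{(n)}_S=P(S)-\mathbf 1_S$. A sample of size $n$ has at most $\mathbb E\nu+n^{2/3}$ points in any such pattern. Hence $b_n(f^{(n)})\le\mathbb E\nu/n+o(1)$. On the other hand, $b_{kn}(f^{(n)})\to1$ by (5).

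The bias of a fixed problem with finitely many decisions tends to zero, because $\mathrm{var}(P_ng)\le\mathrm{var}(g(\tilde\xi))/(n-1)$ (Owen, 1997). We can therefore choose $n_1<n_2<\cdots$ along which $n/\mathbb E\nu\to\rho^*$ and $\sum_{j<i}b_{n_i}(f^{(n_j)})\le1/(i+1)!$. Define
$$
f(x,\xi)=\sum_{j\ge1}f^{(n_j)}(x_j,\xi)/j!
$$
on the product of the decision sets. This product is homeomorphic to a compact subset of $\mathbb R$, and $f$ is bounded, flat and continuous in $x$. The biases of the summands add. Thus
$$
i!\,b_{kn_i}(f)\ge1-o(1),\qquad i!\,b_{n_i}(f)\le1/\rho^*+o(1),
$$
as required.

### 5.3 Numerical Values

Inequality (6) gives $k_3=7$, $k_4=19$, $k_5=53$ and $k_6=146$.

Table 1 evaluates (7) with $k=2$ at four dimensions used by Park et al. (2021). The entries concern the worst case in each dimension; they are not estimates for the named test problems.

*Table 1: Lower Bounds on the Worst-Case Ratio of SRP Bias to A2RP Bias*

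| $d$ | Test problem of this dimension | $a$ with $\varphi(a)<0$ | Lower bound on $\liminf\rho_d(2n,n)$ |
|---|---|---|---|
| 3 | PGP2 | 0.92 | 1.08 |
| 20 | BAA99-20 | 0.40 | 2.5 |
| 46 | DB1 | 0.25 | 4 |
| 118 | STORM | 0.125 | 8 |

### 5.4 Recommendations

If a guarantee on the bias is wanted, each LHS sample size should be a multiple of the previous one. This suffices for $d\le2$. For $d=3$, a factor of seven gives an asymptotic guarantee. For larger $d$, the required factor soon becomes impractical.

A sliced design (Qian, 2012) avoids this cost when one enlargement is needed. It is a Latin hypercube of size $kn$ formed from $k$ samples, each distributed as an ordinary LHS sample of size $n$ (Chen et al., 2014, Proposition 3.1). The minimum of an average is at least the average of the minima, so its bias is at most $b_n(f)$ for every $k$ and $d$.

## 6 Conclusions and Future Work

We examined whether enlarging an LHS sample reduces the bias of SAA. The main findings are as follows.

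- A guarantee for all problems holds exactly when the new size is a multiple of the old one and there are at most two random parameters.
- With three or more parameters, an asymptotic guarantee holds exactly when the growth factor is at least $k_d\sim e^{d-1}$.
- Under LHS, SRP can have about $d/(4\ln d)$ times the bias of A2RP on a flat problem. Under IID and AV, this ratio never exceeds one.

For $k=2$ and $3\le d\le7$, we have proved only the two bounds of Theorem 3. Our extremal flat problems also have very many decisions. It would be useful to find structural conditions, met by common recourse models, under which doubling the LHS sample size is guaranteed to reduce the bias.
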